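# Doubly Robust Boundary Tracking for Reward Estimation in Inverse Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovering an agent's rewards from its decisions is a basic task in auditing and in behavior modeling. An agent that acts optimally shows which action is better but not by how much, so recent work watches the agent while it learns. The achievable accuracy has been characterized for multi-armed bandits, and the contextual case was left open. We determine it, up to logarithmic factors, for two-armed linear contextual bandits with continuous covariates. From one trajectory of $T$ contexts and actions, the optimal error for the reward difference is $T^{-1/4}$ under Thompson sampling and $T^{-1/6}$ under $\epsilon$-greedy. Under the upper confidence bound algorithm it is $T^{-1/3}$ or $T^{-1/6}$, according to an explicit curvature condition. If the exploration widths are unknown, the rate is $T^{-1/8}$ under Thompson sampling and $T^{-1/6}$ otherwise. In particular, a greedy learner with polylogarithmic regret discloses the size of its rewards at a polynomial rate. The upper bounds are attained by **d**oubly **r**obust **i**nference **f**rom **t**hresholds (DRIFT), which tracks the learner's moving decision boundary. The matching lower bounds hold around every instance.

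## 1 Introduction

Bandit algorithms assign treatments, set prices and select recommendations. Their choices are often visible to outsiders, while the outcomes stay private. An auditor may want to know how much the choices matter, and the operator may want to know how much they give away. Both questions belong to inverse reinforcement learning, whose main obstacle is identifiability (Ng and Russell, 2000). For example, multiplying all rewards by a positive number leaves the optimal policy unchanged.

Russell (1998) asked whether rewards can be determined by observing an agent during learning. Guo et al. (2022) gave a sharp answer for multi-armed bandits run by successive elimination or upper confidence bounds. They also proved a trade-off: with two Bernoulli arms and a fixed gap, the observer's error is at least of order $1/\sqrt{\text{regret}}$. In their Section 6 they left open both randomized learners and contextual bandits. We settle these questions for the three standard algorithms in the two-armed linear model with continuous covariates. In this model the trade-off disappears, and even a learner that has stopped exploring reveals the scale of its rewards.

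### 1.1 Related Works and Challenges

Three difficulties separate this problem from earlier work. The first is that imitation does not recover the scale. Kong et al. (2026) learn the optimal policy of a linear contextual bandit from actions alone at rate $\tilde O(T^{-1/2})$, and set aside recovery of the parameter itself as ill-posed. Hüyük et al. (2022) fit Bayesian models of a learner's evolving beliefs, without convergence rates. Jacq et al. (2019) and Ramponi et al. (2020) infer rewards from successive policies, each estimated from many demonstrations.

The second difficulty is that informative rounds are rare and concern a moving target. Shen et al. (2021) bound the probability of exploration of standard algorithms by comparing the reward gap with the ridge error and the confidence width. That comparison, which we use in Lemma 4.1, confines the exploration of upper confidence bound and Thompson sampling algorithms to a thin band around the optimal boundary. The learner's own boundary wanders across this band, driven by rewards that the observer never sees. The observer therefore cannot tell directly which actions were exploratory.

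The third difficulty concerns lower bounds. The bound of Guo et al. (2022) holds even if the observer is given the rewards. With contexts, both arms are played a linear number of times, so that argument yields only $T^{-1/2}$. A sharp bound has to measure the information lost between rewards and actions.

Two further papers are close to ours. Guha et al. (2024) obtain polynomial rates for linear bandits with a fixed action set when the learner uses phased elimination. Petriconi et al. (2026) recover a randomized learner's internal gap estimates from its arm-selection distribution. Neither gives rates for the problem studied here.

### 1.2 Our Contributions

**Our first contribution is an estimator of the full reward difference, including its scale, from a single reward-free trajectory.** It needs no knowledge of the context distribution. Its error is $T^{-\rho}$ up to logarithmic factors, with $\rho$ given in Table 1.

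| Exploration widths | UCB, curved | UCB, flat | Thompson sampling | $\epsilon$-greedy and greedy |
|---|---|---|---|---|
| known | $1/3$ | $1/6$ | $1/4$ | $1/6$ |
| unknown | $1/6$ | $1/6$ | $1/8$ | $1/6$ |

*Table 1: The optimal exponent $\rho$. Curved and flat instances are defined in Assumption 4.4.*

**Our second contribution is a matching lower bound for every entry of Table 1.** We reproduce the learner's entire action sequence from a small number of Gaussian messages, and then bound the information in those messages.

Section 2 sets up the model, Section 3 describes the method, and Section 4 states the results. Section 5 works through an example, and Section 6 discusses consequences and limitations. Proofs are in the appendix.

## 2 Problem Formulation

### 2.1 Framework

At each time $t\le T$, a context $x_t=(v_t,z_t)\in\mathbb R^{d-1}\times\mathbb R$ is drawn independently from a distribution $P$. Here $d\ge2$, and the first coordinate of $v_t$ equals 1. The learner chooses $a_t\in\{0,1\}$ and receives
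$$r_t=x_t^\top\beta(a_t)+e_t,$$
where the $e_t$ are i.i.d. $\mathcal N(0,\sigma^2)$, independent of the contexts and of the learner's randomization. The observer sees only $(x_t,a_t)_{t\le T}$ and wishes to estimate $\theta=\beta(1)-\beta(0)$.

We take $\theta_d>0$ and put $\gamma=1/\theta_d$ and $\phi=-\theta_{1:d-1}/\theta_d$. Then
$$x^\top\theta=(z-v^\top\phi)/\gamma,\qquad \pi^*(x)=\mathbb 1\{z>v^\top\phi\}.$$
The optimal policy $\pi^*$ determines the boundary $\phi$ and says nothing about the scale $\gamma$.

For a fixed $\omega>0$, the learner computes
$$V_t(a)=\omega\mathbf I+\sum_{i\le t}\mathbb 1\{a_i=a\}x_ix_i^\top,\qquad \hat\beta_t(a)=V_t(a)^{-1}\sum_{i\le t}\mathbb 1\{a_i=a\}x_ir_i .$$
Let $\hat\theta_t=\hat\beta_t(1)-\hat\beta_t(0)$, and let $\phi_t=-\hat\theta_{t,1:d-1}/\hat\theta_{t,d}$ be the learner's greedy boundary. We write $U_t=V_t(0)^{-1}+V_t(1)^{-1}$, $\|x\|_M=\sqrt{x^\top Mx}$ and $\ell=\log T$. The first standard basis vector is denoted by $\iota$.

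### 2.2 Bandit Algorithms

Let $a_t^0$ be independent fair coins. During a burn-in of $T_0=\lceil\ell^3\rceil$ rounds, $a_t=a_t^0$. Afterwards the learner plays $\mathbb 1\{I_t(x_t)>0\}$, where
$$I_t(x)=x^\top\hat\theta_{t-1}+c_t\xi_tb_t(x)$$
and the $c_t$ are deterministic exploration widths.

**Upper Confidence Bound (UCB) (Li et al., 2010):** $\xi_t=1$ and $b_t(x)=\|x\|_{V_{t-1}(1)^{-1}}-\|x\|_{V_{t-1}(0)^{-1}}$.

**Thompson Sampling (TS) (Agrawal and Goyal, 2013):** the $\xi_t$ are i.i.d. $\mathcal N(0,1)$ and $b_t(x)=\|x\|_{U_{t-1}}$. This is equivalent to sampling each arm's coefficient from $\mathcal N(\hat\beta_{t-1}(a),c_t^2V_{t-1}(a)^{-1})$.

**$\epsilon$-Greedy (EG):** $b_t=0$, and with probability $\epsilon_t$ the action is replaced by $a_t^0$. The choice $\epsilon_t=0$ gives the greedy algorithm. Under UCB and TS we set $\epsilon_t=0$.

The observer knows which algorithm is running, as well as $\omega$, $\sigma$, the $\epsilon_t$ and the bounds $L,\lambda$ of Section 4. The widths $c_t$ may be known or unknown. Some normalization is necessary, because rescaling $\beta$, $\sigma$ and all $c_t$ together leaves the law of the actions unchanged.

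### 2.3 Shape of the Decision Boundary

Let $\Sigma_a=\mathbb E[xx^\top\mathbb 1\{\pi^*(x)=a\}]$ and $x^\circ=(v,v^\top\phi)$. Define
$$g(v)=\begin{cases}\|x^\circ\|_{\Sigma_1^{-1}}-\|x^\circ\|_{\Sigma_0^{-1}}&\text{under UCB},\\ \|x^\circ\|_{\Sigma_0^{-1}+\Sigma_1^{-1}}&\text{under TS},\\ 0&\text{under EG},\end{cases}$$
and put $\alpha_t=c_t/\sqrt t$. Lemma 4.3 will show that the index essentially compares $z_t$ with the threshold
$$v_t^\top\phi_{t-1}-\gamma\alpha_t\xi_tg(v_t).\tag{1}$$
The scale $\gamma$ enters (1) in three ways. It bends the boundary under UCB, and it blurs the boundary under TS. Under all three algorithms, it also sets the size of the random increments of $\phi_t$.

## 3 Doubly Robust Inference from Thresholds

DRIFT follows the threshold (1) block by block and then reads off $\gamma$. Let $n=\lfloor T/4\rfloor$. The block length is $m=\lceil T^{3/4}\rceil$ under TS and $m=\lceil T^{2/3}\rceil$ otherwise. Put $t_j=3n+jm$. For $1\le j\le J=\lfloor n/m\rfloor$, define blocks and windows by
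$$B_j=(t_{j-1},t_j],\qquad h_j=\ell^5\max\{2^{1-j}T^{-1/2},\,(m/T)^2\}.$$

> **Algorithm 1: DRIFT**
>
> (1) Over a minimal $T^{-1}$-net of the ball of radius $2L/\lambda$, let $\tilde\phi$ minimize the number of $t\in(n,2n]$ with $a_t\ne\mathbb 1\{z_t>v_t^\top\tilde\phi\}$. Set $\tilde g(v)=\sqrt{2n}\,b_{2n+1}(v,v^\top\tilde\phi)$.
>
> (2) For a function $F$ of $v$, define its boundary average
> $$\langle F\rangle=\frac{T^{1/3}}{2n}\sum_{2n<t\le3n}\mathbb 1\{|z_t-v_t^\top\tilde\phi|\le T^{-1/3}\}F(v_t).$$
> (3) Under UCB, if $\lambda_{\min}\langle(v,\tilde g)(v,\tilde g)^\top\rangle>1/\ell$, declare the instance curved and set $\psi(v)=(v,\tilde g(v))$. In all other cases set $\psi(v)=v$. Let $\tilde H=\langle\psi\psi^\top\rangle$ and $\psi_t=\psi(v_t)$.
>
> (4) Start from $Y_0=\tilde\phi$, padded with a zero in the curved case. For $j=1,\dots,J$ and $t\in B_j$, compute
> $$R_t=\mathbb 1\{|z_t-\psi_t^\top Y_{j-1}|\le h_j\}\Big[\mathbb 1\{z_t>\psi_t^\top Y_{j-1}\}-\frac{a_t-\epsilon_t/2}{1-\epsilon_t}\Big],$$
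> $$Y_j=Y_{j-1}+\tilde H^{-1}\frac1m\sum_{t\in B_j}\psi_tR_t .$$
> (5) Compute $\tilde\gamma$ from equation (2), (3) or (4) below, and clip it to $[1/(2L),1/\lambda]$. If a required quantity is undefined, take $\tilde\gamma=1/\lambda$.
>
> (6) Output $\tilde\theta=(-\tilde\phi,1)/\tilde\gamma$.

Let $j_0=\lceil\ell\rceil$ and $\mathcal A=\sum_{j\ge j_0}\sum_{t\in B_j}\alpha_t$. For curved UCB with known widths, we use the bend of the boundary:
$$\tilde\gamma=-\frac m{\mathcal A}\sum_{j=j_0}^JY_{j,d}.\tag{2}$$
For TS with known widths, we count disagreements with the tracked boundary:
$$\tilde\gamma=\frac{\sqrt{\pi/2}}{\mathcal A\,\langle\tilde g\rangle}\sum_{j=j_0}^J\sum_{t\in B_j}\mathbb 1\big[a_t\ne\mathbb 1\{z_t>v_t^\top Y_{j-1}\}\big].\tag{3}$$
In every other case, we use the quadratic variation of the intercept. With $D_j=Y_{j+1,1}-Y_{j,1}$ and $\tilde x=(\iota,\tilde\phi_1)$,
$$\tilde\gamma^2=\frac{\big[\sum_{j=j_0}^{J-2}(D_j^2+2D_jD_{j+1})\big]_+}{\sigma^2\,\tilde x^\top(U_{t_{j_0}}-U_{t_{J-1}})\tilde x}.\tag{4}$$
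The matrices $V_t(a)$ depend only on contexts and actions, so all these quantities are observable.

Several ingredients are classical. Step (1) is maximum score estimation (Manski, 1975) after discarding early rounds, as in Kong et al. (2026). The residual $R_t$ adapts the special regressor identity of Lewbel (2000), and the shrinking windows follow Balcan et al. (2007). Step (4) has the doubly robust form of a guess plus a weighted residual (Dudík et al., 2011). Its leading bias is the product of the errors in $Y_{j-1}$ and $\tilde H$. The lag-one correction in (4) is due to Zhou (1996).

## 4 Theoretical Results

Fix $0<\lambda\le1\le L$. The following conditions are in force throughout.

**Assumption 4.1** (Boundedness). $\|x\|\le L$ almost surely, $\|\beta(a)\|\le L$, and $\theta_d\ge\lambda$.

**Assumption 4.2** (Regular Boundary). Given $v$, the covariate $z$ has a density $p(\cdot\mid v)\le L$ that is $L$-Lipschitz on $[v^\top\phi-\lambda,v^\top\phi+\lambda]$. With $f(v)=p(v^\top\phi\mid v)$, we have $\mathbb E[f(v)vv^\top]\succeq\lambda\mathbf I$.

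**Assumption 4.3** (Tuning). For $t>T_0$, we have $\lambda\le c_t\le L\sqrt\ell$, $|c_{t+1}-c_t|\le L/t$, and $\epsilon_t\in[0,1/2]$ is deterministic.

**Assumption 4.4** (Curvature, UCB only). The instance is either *curved*, meaning $\mathbb E[f\,(v,g)(v,g)^\top]\succeq\lambda\mathbf I$, or *flat*, meaning $g(v)=w^\top v$ almost surely for some $w$.

Assumption 4.2 requires one continuous covariate, and the others may be discrete. Assumption 4.3 allows constant widths and widths proportional to $\sqrt{\log t}$ or $\sqrt{\log T}$. The two cases of Assumption 4.4 are exhaustive, for small enough $\lambda$, whenever $f>0$ almost surely or the covariates have a joint density (Lemma A.3).

Constants $C$ depend only on $(d,L,\lambda,\sigma,\omega)$, and $T$ is sufficiently large in terms of these. An event is *overwhelming* if its complement has probability $o(T^{-k})$ for every $k$. We write $X=\tilde O(y)$ if $\|X\|\le C\ell^Cy$ on an overwhelming event. All such statements are uniform over instances and time indices. Let $\mathcal F_t$ be the full history through round $t$, including the rewards.

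### 4.1 Tracking the Decision Boundary

We begin with the path of the learner.

**Lemma 4.1** (Path of the learner). *There is a constant $\lambda_0>0$ such that, on an overwhelming event, for both actions:*

*(a) $V_t(a)-V_s(a)\succeq\lambda_0(t-s)\mathbf I$ whenever $t-s\ge\ell^2$;*

*(b) $\|\hat\beta_t(a)-\beta(a)\|\le C\ell/\sqrt t$ and $\|\hat\theta_t-\hat\theta_s\|\le C\ell\sqrt{t-s}/s$ for $T_0\le s\le t$;*

*(c) $\sup_{\|x\|\le L}|I_t(x)-x^\top\theta|\le C\ell^{5/4}/\sqrt t$ for $t>T_0$;*

*(d) under UCB and TS, $V_t(a)=t\Sigma_a+\tilde O(\sqrt t)$.*

The next lemma covers the first three steps of Algorithm 1. In expectations over $v$, estimated functions are held fixed.

**Lemma 4.2** (Preliminary estimates). *On an overwhelming event, $\|\tilde\phi-\phi\|\le C\ell^{5/4}T^{-1/2}$ and $\sup_{\|v\|\le L}|\tilde g-g|=\tilde O(T^{-1/2})$. Each $\mathcal F_{2n}$-measurable function with $|F|\le C$ satisfies $\langle F\rangle=\mathbb E[fF]+\tilde O(T^{-1/3})$. Consequently, on an overwhelming event, step (3) classifies the instance correctly, $H=\mathbb E[f\psi\psi^\top]\succeq(\lambda/2)\mathbf I$, and $\tilde H=H+\tilde O(T^{-1/3})$.*

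The vector tracked by step (4) is
$$\eta_t=\begin{cases}(\phi_{t-1},-\gamma\alpha_t)&\text{under curved UCB},\\ \phi_{t-1}-\gamma\alpha_tw&\text{under flat UCB},\\ \phi_{t-1}&\text{under TS and EG}.\end{cases}$$
Let $\zeta_t=\psi_t^\top\eta_t$ under UCB and EG, and $\zeta_t=\psi_t^\top\eta_t-\gamma\alpha_t\xi_tg(v_t)$ under TS.

**Lemma 4.3** (Threshold representation). *For $t>3n$,*
$$\Pr\big[\mathbb 1\{I_t(x_t)>0\}\ne\mathbb 1\{z_t>\zeta_t\}\mid\mathcal F_{t-1}\big]=\tilde O(1/T).$$

**Theorem 1** (Boundary tracking). *For every $j\le J$,*
$$Y_j=\frac1m\sum_{t\in B_j}\eta_t+N_j+\tilde O(T^{-5/6}),\qquad N_j=\frac1m\sum_{t\in B_j}\nu_t,$$
*where the $\nu_t$ are martingale differences with $\|\nu_t\|\le C$ and $\mathbb E(\|\nu_t\|^2\mid\mathcal F_{t-1})\le Ch_j$. In particular, $N_j=\tilde O(\sqrt m/T)$ for $j\ge j_0-1$.*

Under UCB and EG, the observer thus follows the learner's current boundary to within $\tilde O(T^{-2/3})$. This is much finer than the learner's own estimation error of order $T^{-1/2}$.

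### 4.2 Convergence Rates for DRIFT

**Theorem 2** (Upper bounds). *With $\rho$ as in Table 1,*
$$\mathbb E\|\tilde\theta-\theta\|\le C\ell^C\,T^{-\rho}.$$

The exponents have the following informal explanation. In $m$ rounds the boundary moves by about $\sqrt m/T$, and $m$ sharp binary choices locate it to about $1/m$. These balance at $m=T^{2/3}$, which leaves $T^{1/3}$ visible increments. Their variance can be estimated to relative accuracy $T^{-1/6}$.

A bend of size $T^{-1/2}$ is measured to relative accuracy $T^{-1/6}$ in each block, and hence to $T^{-1/3}$ overall. Under TS there are about $\sqrt T$ exploratory actions, and counting them gives $T^{-1/4}$. If the widths are unknown, these actions serve only as $N=\sqrt T$ noisy observations of a random walk. The rate $T^{-1/8}$ then agrees with the rate $N^{-1/4}$ of Gloter and Jacod (2001) for volatility estimation under noise.

### 4.3 Optimality of DRIFT

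**Theorem 3** (Lower bounds). *Fix any instance and learner satisfying the assumptions. Let $\rho$ be as in Table 1 and $\delta=T^{-\rho}\ell^{-5}$. Form a second instance by dividing $\beta(0)$ and $\beta(1)$ by $1-\delta$. If the widths are unknown, divide the $c_t$ by $1-\delta$ as well. Then the total variation distance between the two laws of $(x_t,a_t)_{t\le T}$ tends to zero. Hence, for large $T$, every estimator has expected error at least*
$$\frac\lambda4\,T^{-\rho}(\log T)^{-5}$$
*on one of the two instances, even if it is given $P$, $\sigma$ and $\phi$.*

The second instance has the same $\phi$, $f$ and $g$, and satisfies the assumptions with $2L$ in place of $L$. Theorems 2 and 3 therefore give the minimax exponent in a neighborhood of every instance.

## 5 An Illustrative Example

Let $v=(1,u)$, let $(u,z)$ be uniform on $[-1,1]^2$, and let $x^\top\theta=(z-z_0)/\gamma$ with $|z_0|<1$. Under UCB, direct calculation gives
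$$g(v)=\Big(\sqrt{\tfrac2{1-z_0}}-\sqrt{\tfrac2{1+z_0}}\Big)\sqrt{4+3u^2}.$$
With known widths, the optimal rate is therefore $T^{-1/3}$ for each $z_0\ne0$ and $T^{-1/6}$ for $z_0=0$. In the symmetric case the two bonuses cancel along the boundary to first order.

For $z_0\ne0$, UCB discloses $\theta$ fastest, followed by TS and then EG. If the operator hides the widths, TS becomes the least revealing of the three.

## 6 Discussion

We have found the optimal exponents for estimating the reward difference from the actions of UCB, TS and EG. We close with their relation to regret and the scope of the results.

### 6.1 Regret and Reward Estimation

By Lemma 4.1(c), after the burn-in, UCB, TS and the greedy algorithm err only when $|x_t^\top\theta|\le C\ell^{5/4}/\sqrt t$, apart from a negligible event. Since $p\le L$, their expected regret is at most
$$CT_0+C\sum_{t\le T}\ell^{5/2}/t=O(\ell^{7/2}).$$
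Yet the observer's error is polynomially small. The multi-armed trade-off between regret and estimation therefore does not extend to contextual bandits. Nor does extra regret necessarily help the observer: EG with $\epsilon_t=1/2$ has linear regret and the same exponent as the greedy algorithm.

### 6.2 Limitations and Extensions

First, our upper and lower bounds differ by logarithmic factors, and we have not tracked the dependence on $d$. The tuning of DRIFT is chosen for asymptotic analysis and has not been tested numerically. Second, we treat two actions, Gaussian noise and a polylogarithmic burn-in. With more actions, several boundaries would have to be tracked together. Third, UCB instances whose curvature vanishes with $T$ are not covered by Theorem 2.

## Appendix A: Technical Proofs for Main Results

We use three standard facts about martingale differences $X_i$ with predictable variation $\mathcal V=\sum_i\mathbb E(X_i^2\mid\text{past})$.

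- If $|X_i|\le b$, then $\Pr(|\sum X_i|>\ell\sqrt y+\ell^2b,\ \mathcal V\le y)\le2e^{-\ell^2/4}$ (Freedman, 1975).
- If $X_i=\mu_ie_i$, where $|\mu_i|\le b$ is determined before $e_i$, then a sum of $k$ terms is sub-Gaussian with variance proxy $kb^2\sigma^2$.
- $\mathbb E(\sum X_i)^4\le C(\mathbb E\mathcal V^2+\sum\mathbb EX_i^4)$, by Rosenthal's inequality (Hall and Heyde, 1980, Theorem 2.12).

A conditional expectation given $\mathcal F_{t-1}$ is always evaluated on the event that the bounds already proved hold through round $t-1$. This event belongs to $\mathcal F_{t-1}$. The event $|\xi_t|>\ell^{3/4}$ has superpolynomially small probability, and its contribution is absorbed into the remainders.

### A.1 Proof of Lemma 4.1

We combine regions where one arm is clearly best (Goldenshluger and Zeevi, 2013) with the comparison of gap, ridge error and width used by Shen et al. (2021).

**Step 1: Concentration.** Let $\mathcal X_a$ be the sets of Lemma A.1. Call round $i$ *safe for $a$* if $x_i\in\mathcal X_a$ and $a_i^0=a$. The matrices $x_ix_i^\top\mathbb 1\{i\text{ safe for }a\}$ are i.i.d. and bounded, with mean $\succeq\mathbf I/C$. By Hoeffding's inequality and a union bound, on an overwhelming event their sum over every interval $(s,t]$ with $t-s\ge\ell^2$ is $\succeq\lambda_0(t-s)\mathbf I$. We may also assume that, for all $s<t$,
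$$|\xi_t|\le\ell^{3/4},\qquad\Big\|\sum_{s<i\le t}\mathbb 1\{a_i=a\}x_ie_i\Big\|\le\ell\sqrt{t-s}.$$

**Step 2: Safe rounds are played correctly.** We claim that $a_i=a$ in every round safe for $a$. This holds during the burn-in. Suppose it holds through some $t\ge T_0$. Then $V_t(a)\succeq\lambda_0t\mathbf I$, so
$$\hat\beta_t(a)-\beta(a)=V_t(a)^{-1}\Big\{\sum_{i\le t}\mathbb 1\{a_i=a\}x_ie_i-\omega\beta(a)\Big\}\tag{A.1}$$
has norm at most $C\ell/\sqrt t$. Also $|c_{t+1}\xi_{t+1}b_{t+1}(x)|\le C\ell^{5/4}/\sqrt t$ for $\|x\|\le L$. This proves (c) at time $t+1$.

The bound in (c) is $o(1)$ because $t\ge\ell^3$, so $I_{t+1}$ has the correct sign on $\mathcal X_a$. In a safe round, both the index and the coin then select $a$. The induction gives (a), (c) and the first half of (b).

**Step 3: Increments and design.** The second half of (b) follows from
$$\hat\beta_t(a)-\hat\beta_s(a)=V_t(a)^{-1}\Big[\sum_{s<i\le t}\mathbb 1\{a_i=a\}x_ie_i+\{V_t(a)-V_s(a)\}\{\beta(a)-\hat\beta_s(a)\}\Big].$$
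By (c), the sign of the index can disagree with $\pi^*(x_i)$ only if $|x_i^\top\theta|\le C\ell^{5/4}/\sqrt i$. These events are independent and have probability at most $C\ell^{5/4}/\sqrt i$. On an overwhelming event, at most $C\ell^{5/4}\sqrt t$ of them occur by any time $t\ge T_0$. Hoeffding's inequality for $\sum_{i\le t}x_ix_i^\top\mathbb 1\{\pi^*(x_i)=a\}$ now gives (d). ∎

### A.2 Proofs of Lemmas 4.2 and 4.3

By Lemma A.1, $\Sigma_a\succeq\mathbf I/C$. Under UCB and TS, Lemma 4.1(d) then gives $tV_{t-1}(a)^{-1}=\Sigma_a^{-1}+\tilde O(t^{-1/2})$ for $t\ge T^{1/8}$. Hence, for such $t$ and $\|v\|\le L$,
$$b_t(v,z)=t^{-1/2}g(v)+\tilde O(1/t)\quad\text{whenever }|z-v^\top\phi|=\tilde O(t^{-1/2}).\tag{A.2}$$
Under EG this holds trivially.

**Proof of Lemma 4.2.** Let $a_t^*$ be the action obtained by using $\pi^*(x_t)$ in place of $\mathbb 1\{I_t(x_t)>0\}$, with the same coins. By Step 3 above, $a_t^*\ne a_t$ in at most $C\ell^{5/4}\sqrt T$ rounds.

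The pairs $(x_t,a_t^*)$ are independent. A boundary $\phi'$ misclassifies such a pair with probability $\epsilon_t/2+(1-\epsilon_t)\operatorname{dis}(\phi')$, where
$$\operatorname{dis}(\phi')=\Pr[\mathbb 1\{z>v^\top\phi'\}\ne\pi^*(x)].$$
The net has polynomial size and contains a point with $\operatorname{dis}\le C/T$. Hoeffding's inequality and a union bound give $\operatorname{dis}(\tilde\phi)\le C\ell^{5/4}T^{-1/2}$. Lemma A.1(ii) yields the bound on $\tilde\phi$, and (A.2) yields the bound on $\tilde g$.

Given $\mathcal F_{2n}$, the quantity $\langle F\rangle$ is an average of $n$ i.i.d. terms whose size and variance are at most $CT^{1/3}$. Its fluctuation is therefore $\tilde O(T^{-1/3})$. By the Lipschitz condition, its bias is at most $C(T^{-1/3}+\|\tilde\phi-\phi\|)$. The remaining claims follow because $\lambda_{\min}\mathbb E[f(v,g)(v,g)^\top]$ is at least $\lambda$ for a curved instance and zero for a flat one. ∎

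**Proof of Lemma 4.3.** In the flat case $w=\mathbb E[fvv^\top]^{-1}\mathbb E[fvg]$, so $\|w\|\le C$. Thus, when $|\xi_t|\le\ell^{3/4}$, we always have $|\zeta_t-v_t^\top\phi|\le C\ell^{5/4}T^{-1/2}$.

If $|z_t-v_t^\top\phi|>\ell^2T^{-1/2}$, both indicators equal $\pi^*(x_t)$. Otherwise we use (A.2), Lemma 4.2 and $1/\hat\theta_{t-1,d}=\gamma+\tilde O(T^{-1/2})$ to obtain
$$\frac{I_t(x_t)}{\hat\theta_{t-1,d}}=z_t-v_t^\top\phi_{t-1}+\frac{c_t\xi_tb_t(x_t)}{\hat\theta_{t-1,d}}=z_t-\zeta_t+\tilde O(1/T).$$
A disagreement then requires $|z_t-\zeta_t|=\tilde O(1/T)$. Given $\mathcal F_{t-1}$, $v_t$ and $\xi_t$, the threshold $\zeta_t$ is fixed and $z_t$ has density at most $L$. ∎

### A.3 Proof of Theorem 1

**Step 1: Preliminary bounds.** Assumption 4.3 gives $|\alpha_{t+1}-\alpha_t|\le C\sqrt\ell\,t^{-3/2}$. With Lemma 4.1(b), this shows that
$$\|\eta_t-\eta_s\|\le C\ell\sqrt{|t-s|}/T\qquad(s,t>3n).\tag{A.3}$$
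If $\zeta$ and $\zeta'$ lie within $\tilde O(T^{-1/2})$ of $v^\top\phi$, Assumption 4.2 gives
$$\int_{\zeta'}^{\zeta}p(z\mid v)\,dz=f(v)(\zeta-\zeta')+\tilde O(1/T).\tag{A.4}$$

On the overwhelming event in $\mathcal F_{3n}$ where $\tilde H^{-1}$ and $\psi$ are bounded by $C$, define
$$\nu_t=\tilde H^{-1}\{\psi_tR_t-\mathbb E(\psi_tR_t\mid\mathcal F_{t-1})\}.$$
Off this event set $\nu_t=0$. We have $|R_t|\le2$, and $R_t$ vanishes outside a window of conditional probability at most $2Lh_j$. This gives the stated bounds on $\nu_t$. By Freedman's inequality, on an overwhelming event,
$$\|N_j\|\le C\ell\sqrt{h_j/m}+C\ell^2/m\quad\text{for all }j.\tag{A.5}$$

**Step 2: One block.** Suppose that
$$\|Y_{j-1}-\eta_t\|\le h_j/\ell\quad\text{for all }t\in B_j.\tag{A.6}$$
For each $t$, this inequality is $\mathcal F_{t-1}$-measurable. It places $\zeta_t$ inside the window around $\psi_t^\top Y_{j-1}$. Under TS this also uses $|\gamma\alpha_t\xi_tg|\le C\ell^{5/4}T^{-1/2}$ and $h_j\ge\ell^5T^{-1/2}$.

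Averaging over the EG coins turns $(a_t-\epsilon_t/2)/(1-\epsilon_t)$ into $\mathbb 1\{I_t(x_t)>0\}$. Lemma 4.3 and (A.4) then give
$$\mathbb E(\psi_tR_t\mid\mathcal F_{t-1})=\mathbb E\Big[\psi_t\int_{\psi_t^\top Y_{j-1}}^{\zeta_t}p(z\mid v_t)\,dz\Bigm|\mathcal F_{t-1}\Big]+\tilde O(1/T)=H(\eta_t-Y_{j-1})+\tilde O(1/T).$$
The TS perturbation drops out because $\xi_t$ is symmetric. Writing $\bar\eta_j=m^{-1}\sum_{t\in B_j}\eta_t$, we obtain
$$Y_j=\bar\eta_j+N_j+(\tilde H^{-1}H-\mathbf I)(\bar\eta_j-Y_{j-1})+\tilde O(1/T)=\bar\eta_j+N_j+\tilde O(T^{-1/3}h_j).\tag{A.7}$$

**Step 3: Induction.** Lemmas 4.1 and 4.2 give (A.6) for $j=1$. Since $m^3\ge T^2$, we have $h_j\ge\ell^5\max\{\sqrt m/T,1/m\}$. If (A.6) holds for $j$, then (A.3), (A.5) and (A.7) give, for $t\in B_{j+1}$,
$$\|Y_j-\eta_t\|\le C\ell^{-3/2}h_j\le h_{j+1}/\ell,$$
because $h_{j+1}\ge h_j/2$. Thus (A.7) holds for every $j$. Finally, $h_j=\tilde O(T^{-1/2})$ for all $j$, and $h_j=\ell^5(m/T)^2$ for $j\ge j_0-1$. ∎

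### A.4 Proof of Theorem 2

The output is bounded, and $\gamma\in[1/(2L),1/\lambda]$. By Lemma 4.2, it suffices to bound the expectation of $|\tilde\gamma-\gamma|$ on an overwhelming event. Note that $\mathcal A\ge\sqrt T/C$.

#### A.4.1 Proof for estimator (2)

Here $h_j=\tilde O(T^{-2/3})$ for $j\ge j_0$. Theorem 1 and Freedman's inequality give
$$m\sum_{j\ge j_0}Y_{j,d}=-\gamma\mathcal A+\sum_{j\ge j_0}\sum_{t\in B_j}\nu_{t,d}+\tilde O(T^{1/6})=-\gamma\mathcal A+\tilde O(T^{1/6}).$$
Dividing by $\mathcal A$ yields $\tilde\gamma-\gamma=\tilde O(T^{-1/3})$.

#### A.4.2 Proof for estimator (3)

For $t\in B_j$ with $j\ge j_0$, Theorem 1 and (A.3) give $\Delta_t=\phi_{t-1}-Y_{j-1}=\tilde O(T^{-5/8})$. By Lemma 4.3 and (A.4), round $t$ is counted in (3) with conditional probability
$$\mathbb E_{v,\xi}\big[f(v)\,|v^\top\Delta_t-\gamma\alpha_tg(v)\xi|\big]+\tilde O(1/T).$$

For $s>0$, the function $\mu\mapsto\mathbb E|\mu+s\xi|$ is even, and its second derivative lies in $[0,1/s]$. Hence
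$$0\le\mathbb E|\mu+s\xi|-s\sqrt{2/\pi}\le\mu^2/s.$$
Under TS we have $g\ge1/C$, because $\|x^\circ\|\ge1$ and $\Sigma_a\preceq L^2\mathbf I$. The conditional probability therefore equals
$$\sqrt{2/\pi}\,\gamma\alpha_t\mathbb E[fg]+\tilde O(T^{-3/4}).$$

The count has predictable variation $\tilde O(\sqrt T)$. By Freedman's inequality, it equals $\sqrt{2/\pi}\,\gamma\mathcal A\,\mathbb E[fg]+\tilde O(T^{1/4})$. Since $\langle\tilde g\rangle=\mathbb E[fg]+\tilde O(T^{-1/3})$ and $\mathbb E[fg]\ge1/C$, we obtain $\tilde\gamma-\gamma=\tilde O(T^{-1/4})$.

#### A.4.3 Proof for estimator (4)

We prove the rate $\sqrt{m/T}$, which is $T^{-1/8}$ under TS and $T^{-1/6}$ otherwise. Neither the tracking steps nor (4) use the widths.

**Step 1: The intercept is nearly a martingale.** Let $x_*=(\iota,\phi_1)$, where $\phi_1$ here denotes the first coordinate of $\phi$. Define
$$\mu_i=-\gamma(2a_i-1)\,x_*^\top V_i(a_i)^{-1}x_i,\qquad M_t=\sum_{3n<i\le t}\mu_ie_i.$$
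Set $\mu_i=0$ off the overwhelming event that $V_{3n}(a)\succeq\lambda_0n\mathbf I$ for both $a$. Then $|\mu_i|\le C/T$ always.

We have the exact identities
$$\phi_{t,1}-\phi_{s,1}=-\frac{(\iota,\phi_{s,1})^\top(\hat\theta_t-\hat\theta_s)}{\hat\theta_{t,d}},$$
$$\hat\theta_i-\hat\theta_{i-1}=(2a_i-1)V_i(a_i)^{-1}x_i\big[e_i+x_i^\top\{\beta(a_i)-\hat\beta_{i-1}(a_i)\}\big].$$
By Lemma 4.1(b), for $3n\le s\le t\le s+m$,
$$\eta_{t+1,1}-\eta_{s+1,1}=M_t-M_s+\tilde O(mT^{-3/2}).$$
The remainder also covers the change in $\gamma\alpha_tw$ in the flat case.

**Step 2: Block decomposition.** Put
$$W_j=M_{t_j}-M_{t_{j-1}},\qquad Z_j=N_{j,1}+\frac1m\sum_{t\in B_j}(M_{t-1}-M_{t_{j-1}}),\qquad A_j=W_j-Z_j.$$
Each is a sum of martingale differences over $B_j$. For $j\ge j_0$, each is $\tilde O(\sqrt m/T)$. By Rosenthal's inequality, each has fourth moment at most $C\ell^Cm^2/T^4$.

Theorem 1 and Step 1 give
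$$D_j=D_j^\circ+\tilde O(mT^{-3/2}),\qquad D_j^\circ=A_j+Z_{j+1}.$$
There are at most $T/m$ blocks. Replacing $D_j$ by $D_j^\circ$ therefore changes the sum in (4) by $\tilde O(\sqrt m\,T^{-3/2})$.

**Step 3: Cancellation of the tracking noise.** Expanding the products gives
$$(D_j^\circ)^2+2D_j^\circ D_{j+1}^\circ=W_{j+1}^2+(A_j^2-A_{j+1}^2)+2A_jW_{j+1}+2D_j^\circ Z_{j+2}.$$
The second term telescopes to $\tilde O(m/T^2)$. Each of the sequences
$$W_{j+1}^2-\sigma^2\sum_{i\in B_{j+1}}\mu_i^2,\qquad A_jW_{j+1},\qquad D_j^\circ Z_{j+2}$$
is a martingale difference sequence in $j$, with second moments at most $C\ell^Cm^2/T^4$. Each sum thus has $L^2$ norm at most $C\ell^C\sqrt m\,T^{-3/2}$.

Write $s=t_{j_0}$ and $t=t_{J-1}$. On an overwhelming event, the numerator of (4) differs from $\sigma^2\sum_{s<i\le t}\mu_i^2$ by an error whose expected size is at most $C\ell^C\sqrt m\,T^{-3/2}$.

**Step 4: The denominator.** By the Sherman–Morrison formula,
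$$\mu_i^2=\gamma^2x_*^\top(U_{i-1}-U_i)x_*\{1+O(1/T)\}.$$
Summing and using Lemma 4.2 gives
$$\sum_{s<i\le t}\mu_i^2=\gamma^2\tilde x^\top(U_s-U_t)\tilde x+\tilde O(T^{-3/2}).$$
Since $t-s\ge T/5$, Lemma 4.1(a) gives $V_t(a)\succeq(1+1/C)V_s(a)$. Hence $U_s-U_t\succeq\mathbf I/(CT)$. As $\|\tilde x\|\ge1$, the denominator of (4) is at least $1/(CT)$. We conclude that $\mathbb E|\tilde\gamma^2-\gamma^2|\le C\ell^C\sqrt{m/T}$. ∎

### A.5 Proof of Theorem 3

Index the two instances by $\kappa\in\{1,1-\delta\}$, so that the coefficients are $\beta(a)/\kappa$. Multiplying all rewards and indices by $\kappa$ does not change the actions. We may therefore take the rewards to be $x_t^\top\beta(a_t)+\kappa e_t$ and the index to be
$$I_t(x)=x^\top\hat\theta_{t-1}+\kappa'c_t\xi_tb_t(x).$$
Here $\kappa'=\kappa$ for known widths and $\kappa'=1$ for unknown widths. Lemma 4.1 and (A.2) hold for both values of $\kappa$, with common constants. Put
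$$S_t(a)=\kappa\sum_{i\le t}\mathbb 1\{a_i=a\}x_ie_i.$$
As in (A.1), $\hat\beta_t(a)=\beta(a)+V_t(a)^{-1}\{S_t(a)-\omega\beta(a)\}$.

We construct a *simulator* that knows $\beta$ and the $c_t$, and sees the contexts and coins. It does not know $\kappa$, and it learns about $e_t$ and $\xi_t$ only by querying for messages. It chooses its own actions, from which $V_t$, $S_t$ and $\hat\theta_t$ are formed. Let $Q_\kappa$ be the law of its transcript of contexts, coins and messages.

Suppose that, for each $\kappa$, the simulator reproduces all the learner's actions with probability $1-o(1)$ when both are run on the same randomness. By data processing and Pinsker's inequality, the total variation distance in the theorem is then at most
$$o(1)+\sqrt{\operatorname{KL}(Q_{1-\delta}\|Q_1)/2}.$$
We show that this tends to zero. The risk bound follows because the two risks sum to at least $\|\theta/(1-\delta)-\theta\|(1-\mathrm{TV})\ge\lambda\delta(1-\mathrm{TV})$.

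In the chain rule for KL divergence, only messages contribute. We use the following bound, valid when $\Gamma$ has rank $k$ and $\mu$ lies in its range:
$$\operatorname{KL}\{\mathcal N(\mu,\kappa^2\Gamma)\,\|\,\mathcal N(0,\Gamma)\}=\tfrac k2(\kappa^2-1-2\log\kappa)+\tfrac12\mu^\top\Gamma^+\mu\le Ck\delta^2+\tfrac12\mu^\top\Gamma^+\mu.\tag{A.8}$$

#### A.5.1 Proof for UCB and EG

Here $\delta\le T^{-1/6}$. Let $n_1=\lceil T^{1/8}\rceil$.

**Step 1: The messages.** Under UCB with known widths, for $t>n_1$, define
$$k_t=\begin{cases}c_tb_t(x_t)\,\iota&\text{if curved},\\ \alpha_t(w,0)&\text{if flat}.\end{cases}$$
In all other cases let $k_t=0$. Put $y_t=V_{t-1}(1)k_t$. A query in round $t$ returns
$$\big(S_{t-1}(0),\ S_{t-1}(1)+(\kappa-1)y_t\big).$$
By substituting this message into the formula for $\hat\beta$, the simulator obtains $\vartheta_t=\hat\theta_{t-1}+(\kappa-1)k_t$ without knowing $\kappa$. The shift $k_t$ is chosen to absorb the dependence of the bonus on $\kappa$.

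**Step 2: The simulator.** It queries in every round $t\le n_1$. In a later round $t$, let $\tau$ be the time of the previous query. The simulator queries if
$$|x_t^\top\vartheta_\tau+c_tb_t(x_t)|\le\ell^3t^{-2/3},$$
or if an auxiliary coin with success probability $t^{-2/3}$ succeeds. It then acts as the learner would with index $\check I_t=x_t^\top\vartheta+c_tb_t(x_t)$, where $\vartheta$ comes from its latest message.

For $t>n_1$ it obeys two halting rules.

- **(H1)** At the start of the round, halt unless $V_{t-1}(a)\succeq\lambda_0(t-1)\mathbf I$ for both $a$, $\vartheta_{\tau,d}\ge\lambda/2$, and $t-\tau\le\ell^2\tau^{2/3}$.
- **(H2)** Just before a query, halt unless $G_1\succeq\lambda_0(t-\tau)\mathbf I$, where $G_a=V_{t-1}(a)-V_{\tau-1}(a)$.

If (H1) is passed, then $t\le2\tau$, and $c_tb_t$ is $C\sqrt{\ell/t}$-Lipschitz. So $x^\top\vartheta_\tau+c_tb_t(x)$ increases in $z$ with slope at least $\lambda/4$. Given any past, the probability of a query in round $t>n_1$ is therefore at most
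$$q_t=C\ell^3t^{-2/3}.$$

**Step 3: The simulator reproduces the learner.** Until the first halt or mismatch, the two processes have the same $V_t$ and $\hat\theta_t$. Hence Lemma 4.1 applies up to that time.

On an overwhelming event, (H1) is never triggered. Its first two conditions follow from Lemma 4.1. For each $\tau$, a run of auxiliary failures long enough to violate the third has probability at most $e^{-\ell^2/C}$.

By Lemma 4.1(a), triggering (H2) requires two attempted queries at times $n_1\le\tau<t<\tau+\ell^2$. This has probability at most
$$\ell^2q_{n_1}+\ell^2\sum_{\tau>n_1}q_\tau^2=o(1).$$

In a round without a query, Lemma 4.1(b) gives
$$|\check I_t-I_t(x_t)|\le C\ell\sqrt{t-\tau}/\tau+C\delta\sqrt{\ell/t}\le C\ell^2t^{-2/3}<|\check I_t|,$$
so the actions agree. In a round with a query,
$$\check I_t-I_t(x_t)=(\kappa-1)x_t^\top k_t-(\kappa'-1)c_tb_t(x_t).$$
This vanishes except in two cases, both under UCB with known widths. To treat them, note that for $t>T_0$ the learner's index increases in $z$ with slope at least $\lambda/2$. Hence $\Pr(|I_t(x_t)|\le y\mid\mathcal F_{t-1})\le Cy$.

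- For $T_0<t\le n_1$, a mismatch requires $|I_t(x_t)|\le\delta$. The total probability is at most $Cn_1\delta=o(1)$.
- For flat instances and $t>n_1$, a mismatch requires $|I_t(x_t)|\le\delta|\alpha_tg(v_t)-c_tb_t(x_t)|$. By Lemma 4.1(c), this forces $|z_t-v_t^\top\phi|=\tilde O(t^{-1/2})$. Then (A.2) gives $|I_t(x_t)|=\tilde O(\delta/t)$. The total probability is at most $C\ell^C\delta=o(1)$.

**Step 4: Information in the transcript.** Consider consecutive queries at $\tau<t$. The transcript before the second message does not involve $e_\tau,\dots,e_{t-1}$. Given that transcript, the difference between the two messages has law
$$\mathcal N\big((0,(\kappa-1)(y_t-y_\tau)),\ \kappa^2\sigma^2\operatorname{diag}(G_0,G_1)\big).$$
By (A.8) and (H2), this message contributes at most
$$C\delta^2\Big\{1+\frac{\|y_t-y_\tau\|^2}{t-\tau}\Big\}.$$

The expected number of queries is at most $C\ell^3T^{1/3}$. If $k_t\equiv0$, the total divergence is thus at most $C\delta^2\ell^3T^{1/3}=o(1)$. This covers EG, and UCB with unknown widths.

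In the remaining cases $\|y_t\|\le C\sqrt{\ell t}$. The first query after $n_1$ contributes at most $C\delta^2\ell n_1=o(1)$.

For a flat instance and $\tau>n_1$,
$$\|y_t-y_\tau\|\le\big(\|V_{t-1}(1)\|\,|\alpha_t-\alpha_\tau|+\|G_1\|\alpha_\tau\big)\|w\|\le C\sqrt{\ell/t}\,(t-\tau).$$
Each such query contributes at most $C\delta^2\ell$, for a total of at most $C\delta^2\ell^4T^{1/3}=o(1)$.

For a curved instance, queries occur at both $\tau$ and $t$ with probability at most $q_\tau q_t$. The shift terms with $\tau>n_1$ contribute at most
$$C\delta^2\sum_{n_1<\tau\le T}\ \sum_{\tau<t\le2\tau}q_\tau q_t\frac{\ell t}{t-\tau}\le C\delta^2\ell^8T^{2/3}=o(1).$$

#### A.5.2 Proof for TS

During the burn-in, the simulator follows the coins. Afterwards it queries when $|x_t^\top\theta|\le\ell^2/\sqrt t$, and otherwise plays $\pi^*(x_t)$. Each message below determines $I_t(x_t)$. By Lemma 4.1(c), the simulator therefore reproduces the learner on an overwhelming event. The number $K$ of queries satisfies $\mathbb EK\le C\ell^2\sqrt T$.

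**Known widths.** A query returns $(S_{t-1}(0),S_{t-1}(1),\kappa\xi_t)$. As in Step 4 above, the new information is a centered Gaussian vector of rank at most $2d+1$, whose covariance is proportional to $\kappa^2$. By (A.8), the divergence is at most $C\delta^2\ell^2\sqrt T=o(1)$.

**Unknown widths.** We use two kinds of query. An *exact* query returns $(S_{t-1}(0),S_{t-1}(1),\xi_t)$. Let $\tau$ be the time of the latest exact query, with $\tau=1$ initially. Given the transcript through that query, the vector $X=(\kappa e_i/\sigma)_{\tau\le i\le T}$ has law $\mathcal N(0,\kappa^2\mathbf I)$.

At a later query time $t$,
$$\frac{I_t(x_t)}{c_tb_t(x_t)}=(\text{a function of the transcript})+\chi_t^\top X+\xi_t.$$
The vector $\chi_t$ is known to the simulator. Its entries are zero for $i\ge t$, and
$$\chi_{t,i}=(2a_i-1)\frac{\sigma\,x_t^\top V_{t-1}(a_i)^{-1}x_i}{c_tb_t(x_t)},\qquad\tau\le i<t.$$
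If the sum of $\|\chi_s\|^2$ over the query times $s\in(\tau,t]$ is at most 1, the simulator asks only for $\chi_t^\top X+\xi_t$. Otherwise it makes an exact query, which ends the current *stage*. By Lemma A.2, each stage contributes at most $C\delta^2$ to the divergence.

It remains to count stages. By Cauchy–Schwarz and Lemma 4.1(a),
$$\|\chi_t\|^2\le C(t-\tau)/t\le C\log(t/\tau).$$
A completed stage from $\tau$ to $t$ with $K'$ queries thus satisfies $1\le\sqrt{CK'\log(t/\tau)}$. Summing over stages and applying Cauchy–Schwarz again bounds their number by $1+\sqrt{CK\ell}$ on an overwhelming event. The number never exceeds $T$. The total divergence is therefore at most $C\delta^2\ell^{3/2}T^{1/4}=o(1)$. ∎

### A.6 Auxiliary Lemmas and Their Proofs

**Lemma A.1.** *Let $u_0=\lambda/(4L^3)$ and $\mathcal X_a=\{x:u_0\le(2a-1)(z-v^\top\phi)\le2u_0\}$. Then:*

*(i) $\mathbb E[xx^\top\mathbb 1\{x\in\mathcal X_a\}]\succeq\mathbf I/C$;*

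*(ii) $\operatorname{dis}(\phi')\ge\min\{\|\phi'-\phi\|,1\}/C$.*

**Proof.** For $|u|\le2u_0$, Assumption 4.2 gives $\mathbb E[p(v^\top\phi+u\mid v)vv^\top]\succeq(\lambda/2)\mathbf I$. A unit linear form in $x$ can be written as $y^\top v+su$, where $u=z-v^\top\phi$ and $\|(y,s)\|\ge1/C$. Because $v$ contains an intercept, this form equals $(y+su\iota)^\top v$. Its second moment on $\mathcal X_1$ is at least
$$\frac\lambda2\int_{u_0}^{2u_0}\|y+su\iota\|^2\,du\ge1/C.$$
The same argument applies to $\mathcal X_0$.

For (ii), let $\Delta=\phi'-\phi$. If $\|\Delta\|\le u_0/L$, then
$$\operatorname{dis}(\phi')\ge\mathbb E[f|v^\top\Delta|]-\frac{L^3\|\Delta\|^2}2\ge\frac{\lambda\|\Delta\|}L-\frac{L^3\|\Delta\|^2}2\ge\frac{\lambda\|\Delta\|}{2L}.$$
Larger $\Delta$ are covered because $\operatorname{dis}$ is nondecreasing along rays from $\phi$. ∎

**Lemma A.2.** *Let $X\sim\mathcal N(0,\kappa^2\mathbf I)$ with $\kappa\in[1/2,1]$. An experiment observes a bounded number of variables $O_k=\chi_k^\top X+\xi_k$, with independent standard normal errors and $\sum_k\|\chi_k\|^2\le1$. It then observes $BX$, where $B$ has rank at most $2d$ and may be zero. The vectors $\chi_k$, the stopping decision and $B$ may depend on earlier observations and on independent randomness. The KL divergence of this experiment under $\kappa$ from the experiment under $1$ is at most $C(1-\kappa)^2$.*

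**Proof.** After $k$ observations, the conditional law of $X$ is $\mathcal N(\Pi_{\kappa,k}s_k,\Pi_{\kappa,k})$, where
$$\Pi_{\kappa,k}=\Big(\kappa^{-2}\mathbf I+\sum_{i\le k}\chi_i\chi_i^\top\Big)^{-1},\qquad s_k=\sum_{i\le k}\chi_iO_i.$$
We have $\mathbf I/5\preceq\Pi_{\kappa,k}\preceq\mathbf I$ and $\|\Pi_{\kappa,k}-\Pi_{1,k}\|\le C(1-\kappa)$.

Under $\kappa$, the conditional mean $\Pi_{\kappa,k}s_k$ is a martingale. Its $k$th increment has conditional second moment at most $\|\chi_k\|^2$. Doob's inequality then gives $\mathbb E\max_k\|s_k\|^2\le100$.

Given the past, $O_k$ is normal with mean $\chi_k^\top\Pi_{\kappa,k-1}s_{k-1}$ and variance $1+\chi_k^\top\Pi_{\kappa,k-1}\chi_k$. It therefore contributes at most
$$C(1-\kappa)^2\|\chi_k\|^2(1+\|s_{k-1}\|^2)$$
to the divergence.

For the final observation, we may take the rows of $B$ to be orthonormal. The two conditional covariances are then at least $\mathbf I/5$ and differ by at most $C(1-\kappa)$. The conditional means differ by at most $C(1-\kappa)\max_k\|s_k\|$. This observation contributes at most $C(1-\kappa)^2(1+\max_k\|s_k\|^2)$. Summing the contributions and taking expectations proves the claim. ∎

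**Lemma A.3.** *Under UCB and Assumptions 4.1 and 4.2, suppose that $\mathbb E[f(v,g)(v,g)^\top]$ is singular. If $d=2$ or $f>0$ almost surely, the instance is flat. If $d\ge3$ and the nonconstant coordinates of $v$ have a Lebesgue density, then $g\equiv0$.*

**Proof.** Since $\mathbb E[fvv^\top]$ is nonsingular, there is a $w$ with $g(v)=w^\top v$ almost surely on $\{f>0\}$. This proves the first claim, because $v$ is constant when $d=2$.

For the second claim, the formula for $g$ defines an even, positively homogeneous, real analytic function on the connected set $\mathbb R^{d-1}\setminus\{0\}$. By homogeneity, it agrees with $w^\top v$ on a set of positive Lebesgue measure, and hence everywhere. A function that is both even and linear is zero. ∎
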